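# Generic unique factorization for the quasiconvex inf-convolution of utility-based risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract** The aim of this paper is to find out whether a quasiconvex inf-convolution determines the agents behind it and the Pareto optimal allocation at which it is exact. We work on a finite space with at least three states. Acceptance sets are smooth and positively curved, and are built from arbitrary smooth loss functions and a differentially algebraic aggregator. This covers expected utility with heterogeneous beliefs and parametric models of ambiguity aversion. Suppose that the loss functions satisfy no algebraic differential equation on any interval and that no two agents agree to infinite order up to scale. We prove that any open piece of one level surface of the convolution then determines the corresponding shares of all agents, up to proportional splitting and fixed side payments. The number of agents is arbitrary and need not be known. Both hypotheses are generic under expected utility, and neither can be dropped. Among analytic mean value premiums on $L^\infty$, a list satisfying the first hypothesis is determined up to order.

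**Keywords** Risk measures · Quasiconvex · Inf-convolution · Pareto optimal · Identification · Differential algebra

**JEL classification** D11 · D81 · G22

## 1 Introduction

Since Borch [3], a group of agents who share a risk efficiently has been described by a single functional of the aggregate risk. For convex, cash-additive risk measures this is the inf-convolution (see Barrieu and El Karoui [2] and Jouini et al. [13]). For the quasiconvex risk measures of Cerreia-Vioglio et al. [4], Mastrogiacomo and Rosazza Gianin [17] proposed the quasiconvex inf-convolution (qco-convolution)

$$
\pi^\nabla(X)=\inf\Big\{\max_{i\le n}\pi_i(\xi^i):\ \xi^1+\dots+\xi^n=X\Big\}. \tag{1}
$$

They showed that allocations attaining (1) are weakly Pareto optimal, and concluded that the qco-convolution gives only a partial description of efficiency. Existence under law invariance was studied further by Liebrich and Svindland [16].

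In this paper we ask how much $\pi^\nabla$ knows about the agents and their shares. The classical inf-convolution may know very little. For expected losses $\pi_i=E[\ell_i(\cdot)]$ it is again an expected loss, so every group looks like one agent. We show that the qco-convolution behaves in the opposite way.

We consider agents who apply a smooth loss function in each state and combine the results through a differentially algebraic aggregator, for instance an elementary function. Their acceptance sets are assumed to be smooth and positively curved at the relevant points. Suppose that there are at least three states, that the loss functions satisfy no algebraic differential equation on any interval, and that no two agents agree to infinite order up to scale. Take any other group of this form, of any size and with arbitrary smooth loss functions, which produces the same piece of one level surface of $\pi^\nabla$. Theorem 10 states that its shares along that piece are fixed fractions of the original shares, plus fixed side payments. If both groups are analytic, each agent whose loss functions satisfy no such equation is identified in this sense, whoever the others are.

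Gorman [10] and Wilson [22] determined when a group behaves like a single agent, and Chambers and Echenique [5] compared the risk aversion of a group with that of its members. For unrestricted preferences, aggregate excess demand is essentially arbitrary once there are as many agents as goods (Debreu [7]). The closest identification results that we know use other data or special preferences. Kübler et al. [15] vary individual endowments. Chiappori and Ekeland [6] obtain generic identification under exclusion restrictions. Sandomirskiy and Ushchev [21] identify populations of any size within particular homothetic domains. Here no individual variable is observed, the loss functions are nonparametric, and three states suffice for any number of agents.

The proof uses two classical tools. One is Abel's elimination method for functional equations (see Pereira and Pirio [20]). The other is linearization by Kähler differentials, as in Johnson [12] and Ax [1]. Linking superpositions of functions to algebraic differential equations goes back to Hilbert and Ostrowski [19].

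Exponential and power losses satisfy algebraic differential equations, so our results do not identify them. Uniqueness does fail for some such losses (Example 13), and we do not classify these exceptions.

Section 2 introduces the assumptions. Section 3 studies the support functions of acceptance sets and their variations. The main theorem is proved in Sect. 4, followed by counterexamples (Sect. 4.1), genericity (Sect. 4.2) and mean value premiums on $L^\infty$ (Sect. 4.3). The Appendix recalls the classical facts that we use.

## 2 Preliminaries and assumptions

Until Sect. 4.3 there are $d$ states, indexed by $a,b,c$, and a risk is a vector of losses in $\mathbb R^d$. Smooth means $C^\infty$. A *pool* is a finite list of quasiconvex, monotone risk measures $\pi_i:\mathbb R^d\to\overline{\mathbb R}$, called its *members*.

We fix a level $m\in\mathbb R$. We assume that each acceptance set $A_i=\{\pi_i\le m\}$ is closed and has nonempty interior equal to $\{\pi_i<m\}$. Then

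$$
\{\pi^\nabla<m\}=\operatorname{int}A_1+\dots+\operatorname{int}A_n.
$$

The support function of this set is $\sum_i\sigma^i$, where $\sigma^i(q)=\sup_{x\in A_i}q\cdot x$. We drop the index $i$ when discussing one member.

**Definition 1**

(a) A smooth function $\Psi$ on an open subset of $\mathbb R^d$ is *differentially algebraic* if, for some $N$, any $N$ of its partial derivatives $\Psi^{(\alpha)}$, $\alpha\in\mathbb N_0^d$, satisfy a nontrivial polynomial identity with real coefficients.

(b) A smooth function $\ell$ on an open interval is *hypertranscendental* if no equation $P(x,\ell(x),\dots,\ell^{(r)}(x))=0$, with $P$ a nonzero real polynomial, holds on a subinterval.

Analytic functions built from constants, exponentials, logarithms and real powers by arithmetic operations and composition are differentially algebraic.

Throughout, $U$ is a nonempty, open, connected set of strictly positive price vectors. It may be arbitrarily small.

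**Definition 2** A point of $\partial A$ is *regular* if, near that point,

$$
A=\{x:\Psi(\ell_1(x_1),\dots,\ell_d(x_d))\le0\} \tag{2}
$$

and $\partial A$ has positive curvature. Here the $\ell_a$ are smooth with $\ell_a'>0$, and $\Psi$ is differentially algebraic with positive first partial derivatives $\Psi_a$.

A member is *regular on $U$* if each $q\in U$ is an outward normal at a regular point $\xi(q)$. It is *hypertranscendental* if, at each of these points, (2) can be chosen with all $\ell_a$ hypertranscendental. It is *analytic* if (2) can be chosen with $\Psi$ and all $\ell_a$ real analytic. A pool is regular on $U$ if all its members are.

*Example 3* Let $\ell$ be smooth with $\ell',\ell''>0$, and let all probabilities below have full support. An affine $\Psi$ gives the mean value premium $\ell^{-1}(E_P[\ell(\xi)])$ of [4], with a belief $P$ that may depend on the member. It also gives shortfall risk measures [9], since (2) may depend on the level. The choice

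$$
\Psi(v)=\sum_{r=1}^R w_r\exp(E_{P_r}[v])-1,\qquad w_r>0,
$$

gives smooth ambiguity aversion [14]. Rank-dependent and Choquet expected losses with convex acceptance sets and positive decision weights are regular at points with distinct coordinates.

For a member regular on $U$, the Gauss map is a local diffeomorphism. Hence $\xi(q)$ is the unique maximizer of $q\cdot x$ over $A$, it is smooth in $q$, and

$$
\sigma=q\cdot\xi,\qquad \xi=\nabla\sigma,\qquad D^2\sigma\ge0,\qquad \ker D^2\sigma(q)=\mathbb Rq. \tag{3}
$$

For an analytic member, $\sigma$ is analytic. We write $\partial_a=\partial/\partial q_a$ and $\sigma_{ab}=\partial_a\partial_b\sigma$.

By (3), the only linear relation among $\nabla\xi_1,\dots,\nabla\xi_d$, up to a factor, is $\sum_aq_a\nabla\xi_a=0$. For $d\ge3$ these gradients are therefore pairwise non-parallel. Finally, with $v_a=\ell_a(\xi_a)$, we have locally

$$
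\Psi(v)=0,\qquad \Psi_a(v)\,\ell_a'(\xi_a)=\mu q_a \tag{4}
$$

for a positive function $\mu$ of $q$.

## 3 Properties of the convolution and of its variations

We first connect exactness with support functions. A second pool will be denoted by $\tilde\pi_1,\dots,\tilde\pi_{\tilde n}$.

**Proposition 4** *Let both pools be regular on $U$, and put $X(q)=\sum_i\xi^i(q)$.*

*(i) For $q\in U$ we have $\pi^\nabla(X(q))=m$. The allocation $(\xi^i(q))_i$ is the only one attaining this value, and it is Pareto optimal.*

*(ii) The sets $\{\pi^\nabla<m\}$ and $\{\tilde\pi^\nabla<m\}$ coincide in a neighbourhood of $X(U)$ if and only if*

$$
\sum_i\sigma^i=\sum_j\tilde\sigma^j\quad\text{on }U. \tag{5}
$$

*Proof* (i) We have $\pi_i(\xi^i(q))=m$. If $x^i\in A_i$ and $\sum_ix^i=X(q)$, then each $x^i$ maximizes $q$ over $A_i$. Hence $x^i=\xi^i(q)$, which gives all three assertions.

(ii) Suppose that the sets coincide near $X(q)$. Then $X(q)$ is a local maximizer of $q$ on the closure of each. By convexity it is a global maximizer, and (5) follows.

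Conversely, (5) gives $X=\sum_j\tilde\xi^j$ on $U$. This map has rank $d-1$ by (3). Its image is thus a common relatively open part of the two boundaries, and both convex sets lie on the same side of it. □

In the situation of (ii), we call the pools *indistinguishable on $U$*. This holds in particular if their qco-convolutions agree near $X(U)$.

We would like to differentiate (5) with respect to the loss functions. An actual perturbation would destroy the identity, so we use an algebraic substitute.

For the rest of this section let $d\ge3$, and fix finitely many members regular on $U$. Take any ball $U'\subset U$ small enough that each member has a single representation (2) along $\xi(U')$. For hypertranscendental members, choose it with hypertranscendental losses. For each aggregator and each choice of $N$ derivatives in Definition 1(a), select one polynomial identity. Let $F\subset\mathbb R$ be a countable field containing all their coefficients.

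Consider the $F$-algebra of functions on $U'$ generated by the $q_a$ and, for every member, by all the functions

$$
\partial^\alpha\sigma,\qquad \ell_a^{(r)}(\xi_a),\qquad \Psi^{(\alpha)}(v).
$$

It is countable and closed under the $\partial_a$. The boundary of the zero set of each element is closed and nowhere dense. By Baire's theorem, some $q^*\in U'$ avoids all these boundaries. Every element vanishing at $q^*$ then vanishes near $q^*$. Consequently, quotients of the germs at $q^*$ form a field $K$ of germs of smooth functions, closed under the $\partial_a$.

Let $\delta:K\to\mathcal D$ be the Kähler differential over $F$ (see Proposition 18). The $\partial_a$ act on $\mathcal D$, and commute with each other and with $\delta$. Call a $K$-subspace *stable* if every $\partial_a$ preserves it. Let $\mathcal D_0$ be the sum of all finite-dimensional stable subspaces, and set

$$
\mathcal E=\mathcal D/\mathcal D_0.
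$$

We use two properties of this quotient.

- **(E1)** $\mathcal E$ has no nonzero finite-dimensional stable subspace. Indeed, lift a basis of such a subspace to $\mathcal D$. The first derivatives of the lifts lie in their span, up to finitely many elements of $\mathcal D_0$. Hence the lifts lie in a finite-dimensional stable subspace.
- **(E2)** In $\mathcal E$ we have $\delta q_a=0$, and $\delta f=0$ for every constant germ $f\in K$. Indeed, these differentials are annihilated by every $\partial_b$.

Unless stated otherwise, we now compute in $\mathcal E$. Let $u\in K$ with $\nabla u\ne0$. Call $\gamma\in\mathcal E$ *$u$-basic* if there is $\gamma'\in\mathcal E$ such that

$$
\partial_a\gamma=(\partial_au)\gamma'\quad\text{for all }a.
$$

Such an element behaves like a function of $u$ alone. Let $M(u)$ be the $K$-span of the $u$-basic elements. It depends only on the line $K\nabla u$.

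**Lemma 5** *Let $u\in K$ and $\nabla u\ne0$.*

*(i) If $\gamma$ is $u$-basic, so is $\gamma'$. Moreover, $\gamma\ne0$ implies $\gamma'\ne0$. The space $M(u)$ is stable.*

*(ii) Suppose that $f,g\in K$ and $\nabla f=g\nabla u$. Then $\nabla g=g_1\nabla u$ for some $g_1\in K$, and in $\mathcal D$*

$$
\partial_a(\delta f-g\,\delta u)=(\partial_au)(\delta g-g_1\delta u). \tag{6}
$$

*In particular, $\delta f-g\,\delta u$ is $u$-basic. So is $f\gamma$ whenever $\gamma$ is.*

*Proof* (i) From $\partial_a\partial_b\gamma=\partial_b\partial_a\gamma$ we obtain $(\partial_au)\partial_b\gamma'=(\partial_bu)\partial_a\gamma'$. Dividing by a nonzero $\partial_au$ shows that $\gamma'$ is $u$-basic, and stability follows. If $\gamma'=0$, then $K\gamma$ is stable, so $\gamma=0$ by (E1).

(ii) The same symmetry argument gives $g_1$. The left side of (6) equals

$$
\delta(g\,\partial_au)-g_1(\partial_au)\delta u-g\,\delta(\partial_au),
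$$

which is the right side. The last assertion is the product rule. □

The next lemma is a form of Abel's elimination. Its final step is a standard argument with principal symbols.

**Lemma 6** *If $u_1,\dots,u_p\in K$ have nonzero, pairwise non-parallel gradients, then the sum $M(u_1)+\dots+M(u_p)$ is direct.*

*Proof* Differential operators with coefficients in $K$ act on $\mathcal E$ and preserve each $M(u)$. Their principal symbols lie in a commutative polynomial ring in $d$ variables over $K$, and multiply under composition.

Let $V$ be a vector field over $K$ with $Vu=0$, and let $w\in M(u)$. Since $V$ annihilates $u$-basic elements, $w,Vw,V^2w,\dots$ span a finite-dimensional space. So $w$ is annihilated by an operator whose principal symbol is a positive power of $V$.

Now suppose that $w_1+\dots+w_p=0$, with $w_k\in M(u_k)$ and $p\ge2$. For $k\ge2$ choose $V_k$ with $V_ku_k=0$ and $V_ku_1\ne0$. Apply an operator as above that annihilates $w_2$, then one that annihilates the image of $w_3$, and so on. Their composition annihilates $w_1$ and has symbol $\prod_{k\ge2}V_k^{r_k}$.

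Choose a basis $T_1,\dots,T_d$ of vector fields with $T_du_1=1$ and $T_au_1=0$ for $a<d$. For each $a<d$, an operator whose symbol is a power of $T_a$ also annihilates $w_1$. Let $J$ be the homogeneous ideal generated by the $d$ symbols we have found.

Modulo $J$, the variables $T_1,\dots,T_{d-1}$ are nilpotent. So is $T_d$, because modulo the other variables $\prod_kV_k^{r_k}$ is a nonzero multiple of a power of $T_d$. Thus $J$ contains all monomials of some degree $r$.

It follows that every derivative of $w_1$ of order $r$ is a $K$-linear combination of derivatives of lower order. The latter span a finite-dimensional stable subspace, so $w_1=0$ by (E1). The same argument applies to each $w_k$. □

We can now compute the variation of a support function. The formula is an algebraic envelope theorem.

**Proposition 7** *For each member there are $\xi_a$-basic elements $\gamma_a$ such that*

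$$
\delta\sigma=\sum_aq_a\gamma_a,\qquad
\delta\xi_a=\gamma_a+\sum_cq_c\sigma_{ac}\gamma_c'. \tag{7}
$$

*If the member is hypertranscendental, every $\gamma_a$ is nonzero.*

*Proof* In $\mathcal D$, put

$$
\theta_\alpha=\delta\big(\Psi^{(\alpha)}(v)\big)-\sum_a\Psi^{(\alpha+e_a)}(v)\,\delta v_a.
$$

The chain rule gives $\partial_b\theta_\alpha=\sum_a(\partial_bv_a)\theta_{\alpha+e_a}$, so the span of the $\theta_\alpha$ is stable. Any $N$ of the germs $\Psi^{(\alpha)}(v)$ are algebraically dependent over $F$. By Proposition 18(a), the span of the $\theta_\alpha$ is therefore finite-dimensional.

Hence $\theta_0=0$ in $\mathcal E$. Since $\Psi(v)=0$, this says that $\sum_a\Psi_a(v)\delta v_a=0$. Define

$$
\gamma_a=\delta\xi_a-\frac{\delta v_a}{\ell_a'(\xi_a)}.
$$

This element is $\xi_a$-basic by Lemma 5(ii). By (4), (3) and (E2),

$$
\sum_aq_a\gamma_a=\sum_aq_a\delta\xi_a=\delta\sigma.
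$$

Applying $\partial_a$ gives the second formula in (7).

Suppose now that $\ell_a$ is hypertranscendental. Since $\xi_a$ is a submersion, the germs $\xi_a,\ell_a(\xi_a),\ell_a'(\xi_a),\dots$ are algebraically independent over $F$. Therefore the elements

$$
\eta_r=\delta\big(\ell_a^{(r)}(\xi_a)\big)-\ell_a^{(r+1)}(\xi_a)\,\delta\xi_a,\qquad r\ge0,
$$

are linearly independent in $\mathcal D$. By (6), a stable subspace containing $\eta_0$ contains all of them. Thus $\eta_0\notin\mathcal D_0$, and $\gamma_a=-\eta_0/\ell_a'(\xi_a)$ is nonzero in $\mathcal E$. □

The following result is the central step. If one coordinate of another member's share is a function of one coordinate of a hypertranscendental member's share, then the whole shares are proportional up to a constant.

**Proposition 8** *Let $\xi$ belong to a hypertranscendental member and $\tilde\xi$ to any member. If some $\nabla\tilde\xi_{b_0}$ is parallel over $K$ to some $\nabla\xi_{a_0}$, then $\tilde\xi=\lambda\xi+W$ near $q^*$, for constants $\lambda>0$ and $W\in\mathbb R^d$.*

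*Proof* Let $\sigma$ and $\gamma_c$ refer to the first member. By Proposition 7 and Lemma 5(i), all $\gamma_c'$ and $\gamma_c''$ are nonzero.

*Step 1: $\sigma_{ab}\ne0$ in $K$ for $a\ne b$.* Suppose that $\sigma_{ab}=0$. Applying $\delta$ gives $\sum_c\partial_a\partial_b(q_c\gamma_c)=0$. By Lemma 6 every summand vanishes. For $c\notin\{a,b\}$, using $\partial_c\sigma_{ab}=0$, we obtain

$$
q_c\,\sigma_{ac}\sigma_{bc}\,\gamma_c''=0.
$$

Thus, in the graph whose edges are the nonzero off-diagonal entries of $D^2\sigma$, non-adjacent vertices have no common neighbour. This graph is connected: otherwise the restriction of $q$ to a component, extended by zero, would lie in $\ker D^2\sigma$, contradicting (3). Hence the graph is complete.

*Step 2: all the gradients match.* Write $\nabla\tilde\xi_{b_0}=g\nabla\xi_{a_0}$, where $g\ne0$. By Lemma 5(ii),

$$
\delta\tilde\xi_{b_0}-g\,\delta\xi_{a_0}\in M(\xi_{a_0}).
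$$

By (7), the first term lies in $\sum_bM(\tilde\xi_b)$. For $c\ne a_0$, the component of $\delta\xi_{a_0}$ in $M(\xi_c)$ is $q_c\sigma_{a_0c}\gamma_c'$, which is nonzero by Step 1. Lemma 6 therefore forces $\nabla\xi_c$ to be parallel to one of the $\nabla\tilde\xi_b$.

As the $\nabla\xi_c$ are pairwise non-parallel, there are a permutation $\rho$ and nonzero $g_c\in K$ with

$$
\nabla\tilde\xi_{\rho(c)}=g_c\nabla\xi_c\quad\text{for all }c.
$$

Insert this into $\sum_bq_b\nabla\tilde\xi_b=0$. Since the linear relation among the $\nabla\xi_c$ is unique up to a factor, there is $\lambda\in K$ such that

$$
q_{\rho(c)}\,g_c=\lambda q_c\quad\text{for all }c. \tag{8}
$$

*Step 3: $\rho$ is the identity.* By Lemma 5(ii), applied twice, we can write $\nabla g_a=h_ag_a\nabla\xi_a$, and then $\delta g_a/g_a-h_a\delta\xi_a\in M(\xi_a)$. For $a\ne b$, (8) gives

$$
\frac{g_a}{g_b}=R,\qquad R=\frac{q_a\,q_{\rho(b)}}{q_b\,q_{\rho(a)}}.
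$$

Since $\delta R=0$ by (E2), we obtain

$$
h_a\delta\xi_a-h_b\delta\xi_b\in M(\xi_a)+M(\xi_b).
$$

For $c\notin\{a,b\}$, the component in $M(\xi_c)$ must vanish. By (7), this means that

$$
0=h_a\sigma_{ac}-h_b\sigma_{bc}=\partial_c\log R.
$$

So $R$ does not depend on $q_c$. As $\rho(a)\ne\rho(b)$, it follows that $\rho(a)\in\{a,b\}$. There are at least two choices of $b\ne a$, and hence $\rho(a)=a$.

*Step 4: conclusion.* Now (8) gives $g_c=\lambda$ for every $c$. Thus $\nabla\lambda$ is a multiple of both $\nabla\xi_1$ and $\nabla\xi_2$, so $\lambda$ is constant. We have $D^2\tilde\sigma=\lambda D^2\sigma$ near $q^*$, and $\lambda>0$ by (3). Integration gives the claim. □

## 4 Unique factorization and Pareto optimal allocations

Two operations cannot be detected from the sum of the acceptance sets. A convex set $A$ can be split into $\lambda A$ and $(1-\lambda)A$. The sets can also be translated by vectors that sum to zero. We show that, under the hypotheses below, these are the only ambiguities.

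**Definition 9** Let $k$ and $l$ be members regular on $U$.

(a) They are *similar* on an open set if $\xi^l=\lambda\xi^k+W$ there, for constants $\lambda>0$ and $W\in\mathbb R^d$. We call $\lambda$ the *size* of $l$ relative to $k$.

(b) They are *in contact* at $q$ if, for some $\lambda>0$, all derivatives of order at least two of $\sigma^l-\lambda\sigma^k$ vanish at $q$.

Both are equivalence relations. For analytic members, contact at one point is equivalent to similarity on $U$.

**Theorem 10** *Let $d\ge3$. Let two pools, of arbitrary sizes $n$ and $\tilde n$, be regular and indistinguishable on $U$.*

*(i) Suppose that all members of the first pool are hypertranscendental and that no two of them are in contact at a point of $U$. Then there are indices $i(j)$, numbers $\lambda_j>0$ and vectors $W_j$ such that*

$$
\tilde\xi^j(q)=\lambda_j\,\xi^{i(j)}(q)+W_j\qquad(q\in U,\ j\le\tilde n), \tag{9}
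$$

$$
\sum_{j:\,i(j)=i}\lambda_j=1\quad(i\le n),\qquad \sum_jW_j=0. \tag{10}
$$

*(ii) Suppose instead that all members of both pools are analytic. For each hypertranscendental member $k$, the sizes of the members similar to $k$ on $U$ have the same sum in the two pools. If all members of the first pool are hypertranscendental, every member of the second is similar on $U$ to one of them.*

*Remark 11*

(a) Conversely, (9) and (10) imply (5). Item (i) thus describes all regular pools indistinguishable from the given one. It places no genericity assumption on the second pool.

(b) By Proposition 4(i), formula (9) compares the Pareto optimal allocations at which the two convolutions are exact. If $U=(0,\infty)^d$, it gives $\tilde A_j=\lambda_jA_{i(j)}+W_j$.

(c) For cash-additive members, the classical inf-convolution has the same strict level set at $0$ as $\pi^\nabla$. The theorem therefore also applies to classical inf-convolutions of shortfall risk measures satisfying its hypotheses.

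*Proof of Theorem 10* Apply the construction of Sect. 3 to the members of both pools. The resulting points $q^*$ are dense in $U$, since $U'$ was any sufficiently small ball. Fix one of them. Write (5) as $\sum_l\varepsilon_l\sigma^l=0$, where $\varepsilon_l=1$ for the first pool and $\varepsilon_l=-1$ for the second.

Let $k$ be hypertranscendental, and let $C$ be the set of members similar to $k$ near $q^*$. For $l\in C$ we have $\sigma^l=\lambda_l\sigma^k+W_l\cdot q$. The constants belong to $K$, since $\lambda_l$ is a ratio of traces of Hessians and $W_l=\xi^l-\lambda_l\xi^k$. By (E2),

$$
\Big(\sum_{l\in C}\varepsilon_l\lambda_l\Big)\delta\sigma^k+\sum_{l\notin C}\varepsilon_l\,\delta\sigma^l=0.
$$

By Proposition 8, no $\nabla\xi^l_b$ with $l\notin C$ is parallel to $\nabla\xi^k_1$. Expand the equation by (7) and collect terms with parallel gradients. The component in $M(\xi^k_1)$ is $(\sum_{l\in C}\varepsilon_l\lambda_l)\,q_1\gamma^k_1$. Since $\gamma^k_1\ne0$, Lemma 6 yields

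$$
\sum_{l\in C}\varepsilon_l\lambda_l=0. \tag{11}
$$

Suppose that all members of the first pool are hypertranscendental. Take Hessians in (5) and cancel their similarity classes by (11). The Hessians of the remaining members of the second pool sum to zero. Each is positive semidefinite and nonzero, so none remains. Thus, in this case,

$$
\text{each member of the second pool is similar near }q^*\text{ to one of the first.} \tag{12}
$$

(ii) For analytic members, similarity near $q^*$ extends to the connected set $U$. The assertions are then (11) and (12).

(i) Fix $j$, and let $E_i\subset U$ be the set of prices at which $j$ is in contact with member $i$ of the first pool. At such a price the factor must be

$$
\lambda(q)=\frac{\operatorname{tr}D^2\tilde\sigma^j(q)}{\operatorname{tr}D^2\sigma^i(q)}.
$$

This function is smooth and positive, so $E_i$ is closed in $U$. The $E_i$ are disjoint by hypothesis, and they cover $U$ by (12) and density. Since $U$ is connected, $E_i=U$ for one index $i=i(j)$.

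We now have $D^r\tilde\sigma^j=\lambda(q)D^r\sigma^i$ on $U$ for $r=2,3$. Differentiating the first identity and subtracting the second gives $\nabla\lambda=0$. This proves (9). The first part of (10) is (11). The second follows by summing (9) and using the gradient of (5). □

### 4.1 Counterexamples

We show that Theorem 10(i) needs three states (Example 12), hypertranscendence (Example 13), absence of contact (Example 14) and a restriction on the aggregator (Example 15).

It suffices to give sets satisfying (5). Each set $A$ below is the acceptance set at level $0$ of $\pi(x)=\inf\{t:x-t\mathbf 1\in A\}$. In the first three examples, $U=(0,\infty)^d$.

*Example 12* Let $d=2$, and take any member regular on $U$. Let $\theta\ne0$ be smooth on $U$, positively homogeneous of degree one, and zero unless $q_1/q_2$ lies in a given compact subset of $(0,\infty)$. For small $\epsilon>0$, the functions $\sigma/2\pm\epsilon\theta$ have positive semidefinite Hessians of rank one.

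They are support functions of sets that are regular on $U$, because every smooth curve with negative slope has an equation $\ell_1(x_1)+x_2=0$. Their sum is $\sigma$, but neither is similar to the original member on $U$.

*Example 13* For $d\ge3$ and $w\in(0,\infty)^d$, let

$$
A_w=\Big\{x\in(-\infty,0)^d:\ \sum_a\frac{w_a^2}{-x_a}\le1\Big\}.
$$

This is an expected utility agent with relative risk aversion $2$ and belief proportional to $(w_a^2)_a$. The Cauchy–Schwarz inequality gives $\sigma^w(q)=-(\sum_aw_a\sqrt{q_a})^2$. Comparing the cross terms shows that two such members are similar only if their vectors are proportional.

Take non-proportional $w,z$ and a small $\alpha\ne0$, and put

$$
w'=w\cos\alpha+z\sin\alpha,\qquad z'=-w\sin\alpha+z\cos\alpha.
$$

Then $\sigma^w+\sigma^z=\sigma^{w'}+\sigma^{z'}$, although no two of these four analytic members are similar.

*Example 14* Let $\ell$ be smooth and nowhere analytic, with $\ell''>0$ and $\ell'(\mathbb R)=(0,\infty)$. Put

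$$
A(f)=\Big\{x:\ f(x_1)+\sum_a\ell(x_a)\le d\,\ell(0)\Big\}.
$$

Let $f_1,f_2$ be nonzero, smooth, piecewise analytic bump functions, small in $C^2$, with disjoint supports close to $0$. The four members defined by $0,f_1,f_2,f_1+f_2$ are regular on $U$, and hypertranscendental by Proposition 19(a). We claim that

$$
\sigma^{f_1}+\sigma^{f_2}=\sigma^0+\sigma^{f_1+f_2}.
$$

Fix $q$. By symmetry we may assume that $\xi^0_1(q)\notin\operatorname{supp}f_2$. A local maximizer on a convex set is global, so $\sigma^{f_2}(q)=\sigma^0(q)$. Moreover, $\xi^{f_1}_1(q)\notin\operatorname{supp}f_2$, since otherwise $\xi^{f_1}(q)$ would be a second maximizer on $A(0)$. Hence $\sigma^{f_1+f_2}(q)=\sigma^{f_1}(q)$, which proves the claim.

The share $\xi^0$ agrees with each $\xi^{f_i}$ on a nonempty open set, but not everywhere. So it is similar to neither on $U$.

*Example 15* For any regular pool, the closure of $\sum_iA_i$ has a smooth, positively curved boundary along $X(U)$. If arbitrary smooth aggregators were allowed, this set would have the form (2) with $\ell_a(x)=x$. Every pool would then be indistinguishable from a single member.

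### 4.2 Genericity

Each $h\in C^\infty(\mathbb R)$ determines, up to a positive affine transformation, an increasing loss function with $\ell''/\ell'=e^h$. We give $C^\infty(\mathbb R)$ the topology of locally uniform convergence of all derivatives.

**Proposition 16** *There is a residual set of profiles $(h_1,\dots,h_n)\in C^\infty(\mathbb R)^n$ with the following property. Take any $d\ge3$, any beliefs $P_i$ of full support and any thresholds $t_i$. If the pool with $A_i=\{x:E_{P_i}[\ell_i(x)]\le t_i\}$ is regular on $U$, then it satisfies the hypotheses of Theorem 10(i).*

*Proof* By Proposition 19(b), for a residual set of profiles every $h_i$ is nowhere analytic. Then so is every $\ell_i$, and Proposition 19(a) gives hypertranscendence.

Suppose that members $k\ne l$ are in contact at $q$. For some $\lambda>0$ and $W$, the map $\xi^l-\lambda\xi^k-W$ vanishes to infinite order at $q$. Put

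$$
f_a(x)=\log\ell_l'(\lambda x+W_a)-\log\ell_k'(x).
$$

By (4), $f_1(\xi^k_1)-f_2(\xi^k_2)$ is constant to infinite order at $q$. Since $(\xi^k_1,\xi^k_2)$ is a submersion, $f_1'$ vanishes to infinite order at $x=\xi^k_1(q)$. With $y=\lambda x+W_1$, it follows that

$$
h_k(x+t)-h_l(y+\lambda t)-\log\lambda=O(t^4). \tag{13}
$$

For each integer $R$, the profiles satisfying (13) for some $|x|,|y|,|\log\lambda|\le R$ form a closed set. To see that it has empty interior, fix a profile and add to $h_k$ a polynomial of degree at most three. For given $(x,y,\lambda)$, exactly one such polynomial produces (13), and it depends smoothly on these three parameters. These polynomials form a null set in $\mathbb R^4$, so arbitrarily small perturbations avoid (13).

Taking the union over $R,k,l$, we see that contact is possible only for a meagre set of profiles. □

### 4.3 Mean value premiums on $L^\infty$

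We now return to the space $L^\infty(\Omega,\mathcal F,P)$ used in [17]. An *analytic mean value premium* is a functional $\pi(\xi)=\ell^{-1}(E[\ell(\xi)])$, where $\ell:\mathbb R\to\mathbb R$ is real analytic and $\ell',\ell''>0$. We call it hypertranscendental if $\ell$ is.

By Proposition 19(c), an example is $\ell(x)=\Gamma(2+e^x)$. Adding any positive multiple of this function, however small, to an elementary analytic loss gives another example.

For these premiums the normalization $\pi(m)=m$ removes both splitting and side payments.

**Theorem 17** *Let $\mathcal G$ be generated by a partition of $\Omega$ into three events of positive probability. Suppose that the qco-convolutions of two finite lists of analytic mean value premiums agree on a neighbourhood of a constant in $L^\infty(\mathcal G)$.*

*Then every hypertranscendental premium occurs equally often in the two lists. If all premiums in the first list are hypertranscendental, the lists coincide up to order.*

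*Proof* By Jensen's inequality, only $\mathcal G$-measurable allocations are needed in (1) when $X$ is $\mathcal G$-measurable. We may therefore work in $\mathbb R^3$. Let $p$ be the vector of the three probabilities and $x_0$ the given constant.

At level $m$, each member has the regular point $m\mathbf 1$, with normal $p$. For every $m$ near $x_0/n$, the two pools are thus regular and indistinguishable on a small ball $U$ around $p$.

Suppose that a hypertranscendental member $k$ is similar to a member $l$ at such a level. Evaluation at $p$ gives

$$
\xi^l-m\mathbf 1=\lambda(\xi^k-m\mathbf 1).
$$

By (4), the function $x\mapsto\ell_l'(m+\lambda(x-m))/\ell_k'(x)$ takes equal values at $\xi^k_1$ and $\xi^k_2$. These coordinates vary independently, so the function is constant near $m$. In terms of the risk tolerances $T=\ell'/\ell''$, this gives

$$
T_l(m+\lambda(x-m))=\lambda T_k(x)\quad\text{near }m.
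$$

In particular, $T_l'(m)=T_k'(m)$ and $\lambda T_l''(m)=T_k''(m)$.

If this happens for uncountably many $m$, analyticity gives $T_l'\equiv T_k'$. Moreover, $T_k''\not\equiv0$ because $\ell_k$ is hypertranscendental. At one of these levels we then have $T_k''(m)\ne0$, which forces $\lambda=1$. Hence $T_l\equiv T_k$, and $\pi_l=\pi_k$ on all of $L^\infty$.

We can therefore choose a level near $x_0/n$ at which the members similar to a hypertranscendental member are exactly those equal to it. All their relative sizes are $1$. Both assertions now follow from Theorem 10(ii). □

## 5 Appendix

We collect the classical results used above.

**Proposition 18** (see Eisenbud [8, Chap. 16] and Johnson [12]) *Let $F\subset K$ be fields of characteristic zero. There are a $K$-vector space $\mathcal D$ and an $F$-linear derivation $\delta:K\to\mathcal D$, whose image spans $\mathcal D$, with the following properties.*

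*(a) Elements $f_1,\dots,f_r\in K$ are algebraically independent over $F$ if and only if $\delta f_1,\dots,\delta f_r$ are linearly independent over $K$.*

*(b) Each $F$-linear derivation $\partial$ of $K$ induces an additive map on $\mathcal D$ with $\partial(g\,\delta f)=(\partial g)\delta f+g\,\delta(\partial f)$. Commuting derivations induce commuting maps.*

**Proposition 19**

*(a) A smooth, nowhere analytic function is hypertranscendental.*

*(b)* (Morgenstern [18]) *Nowhere analytic functions form a residual subset of $C^\infty(I)$ for every compact interval $I$, and hence of $C^\infty(\mathbb R)$.*

*(c)* (Hölder [11]) *The Gamma function satisfies no algebraic differential equation.*

For (a), suppose that some algebraic differential equation holds on a subinterval. Choose one of least order, and then of least degree in the highest derivative. Its partial derivative in that variable is nonzero somewhere. The implicit function theorem and the analyticity of solutions of analytic differential equations then make the function analytic near that point.
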